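\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\setlist[enumerate]{label=(\textit{\roman*})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On smooth fit and its failure in the optimal stopping of\\ randomized Gauss--Markov bridges}
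\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of maximizing the mean of a stopped one-dimensional Gauss--Markov process, with continuous coefficients, that is conditioned on its terminal law. Azze and D'Auria obtained local Lipschitz continuity of the value function under a uniform bound on posterior variances, and left smooth fit open. We allow an arbitrary terminal law and work at times strictly between the initial time and the horizon. We prove that smooth fit in space always holds, and that smooth fit in time fails at no more than countably many times. More precisely, in each compact set, the points where the time derivative jumps by at least a given amount are covered by finitely many points and finitely many segments of constant time. For the Brownian bridge with a random pinning point there are no such segments, but a two-point law shows that the value function need not be differentiable. Finally, the value function is continuously differentiable if the slope coefficient of the process is non-positive and the standardized terminal law is $1$-strongly log-concave but not a unit-variance normal.
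\end{abstract}
\begin{flushleft}
\small\textbf{Keywords:} Optimal stopping; smooth fit; Brownian bridge; Gauss--Markov processes; parabolic obstacle problem.
\end{flushleft}

\section{Introduction}

Smooth fit is the usual way to single out the solution of an Optimal Stopping Problem (OSP) among those of its free-boundary problem. It asserts that the value and gain functions have the same first derivatives on the Optimal Stopping Boundary (OSB). Most proofs of it start from geometric information about the OSB, or from monotonicity of the problem in time. Neither is generally available when the underlying process has been conditioned on its terminal law.

\cite{Shepp} solved the OSP of a Brownian Bridge (BB) by mapping it to a problem for a Brownian Motion (BM). For Gauss--Markov bridges with a known pinning point, \cite{ADG} proved that the OSB is Lipschitz away from the horizon. Random pinning points were considered by \cite{Leung} and \cite{EV}, who found that a two-point prior can already disconnect the stopping set. \cite{AD} extended the model to a Gauss--Markov Process (GMP) with a prescribed terminal density. Assuming that the posterior variance of the pinning point is bounded uniformly in space, they obtained local Lipschitz continuity of the value function. They also showed that strongly log-concave priors produce a single boundary under mean reversion. They left smooth fit open, including in the single boundary case.

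General results on the time derivative do not settle the matter. \cite{DP} deduce its continuity from probabilistic regularity of the OSB, which has to be checked separately, and \cite{DeA} uses monotonicity in time. Without monotonicity, the best result we know is that of \cite{BDM}: in a one-dimensional parabolic obstacle problem with H\"older coefficients and a non-vanishing source, the time derivative is continuous at \emph{almost every} time. More is known for the supercooled Stefan problem, which is monotone in time. There \cite{Munoz} proved local finiteness of the singular times of one-dimensional physical solutions, and \cite{EKM} obtained dimension bounds for a constant source in any dimension.

In this paper we describe where the value function of a randomized Gauss--Markov bridge fails to be differentiable. We assume nothing about the prior, and only continuity of the coefficients. Spatial smooth fit holds everywhere. The time derivative may jump, but each such \emph{kink} is of one of two kinds: either the jumps at nearby points tend to zero, or the kink lies on an explicitly described segment of constant time. It follows that the exceptional times are \emph{countable}, and that locally only finitely many of them carry jumps above a given size. For the randomized BB there are no segments, so the exceptional points are themselves countable. In the single boundary case a mild non-degeneracy condition removes all kinks. Examples show that kinks occur for a BB with a two-point prior, and that exceptional times can accumulate before the horizon even when the coefficients are smooth.

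Several of our tools are borrowed. The bound on the second space derivative, and with it spatial smooth fit, follows a classical argument; see \cite{JLL}. The quadratic profiles at kinks are those of \cite{BDM}. The frequency function is that of \cite{Poon}, and the sign structure that controls it in obstacle problems is taken from \cite{FRS}. The division of points with a space-independent profile into finite and infinite order, and the exclusion of infinite order for global solutions, appear in \cite{EKM} for monotone solutions with a constant source. What we add is an exact solution of the heat equation that agrees with the weighted gain on a given time slice, and a frequency bound for the remainder that is uniform in the base point. This bound needs neither monotonicity nor a modulus of continuity for the coefficients, and it allows two nearby kinks to be compared.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:osp} states the main theorem and recasts the OSP in terms of a BM. Section~\ref{sec:analysis} proves the theorem, and Section~\ref{sec:single} treats the single boundary case. Section~\ref{sec:examples} contains the examples. Two auxiliary lemmas are proved in the Appendix.

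\section{Randomized Gauss--Markov bridges}\label{sec:model}

\subsection{The BM representation of a GMP}

Let $\alpha,\beta:[0,T]\to\R$ and $\zeta:[0,T]\to(0,\infty)$ be continuous, let $B$ be a standard BM, and consider the GMP
\[
\rmd \sX_\st=(\alpha(\st)+\beta(\st)\sX_\st)\,\rmd\st+\zeta(\st)\,\rmd B_\st
\]
with a deterministic initial value. Put $\varphi(\st)=\exp\int_0^\st\beta$, $h(\st)=\int_0^\st\zeta^2/\varphi^2$ and $s=h(\st)/h(T)$. Variation of constants and a time change give
\[
\sX_\st=G(s,Y_s),\qquad G(s,y):=a_0(s)+a_1(s)y,
\]
where $Y$ is a standard BM on $[0,1]$, $a_0(s)=\E[\sX_\st]$ and $a_1(s)=\varphi(\st)\sqrt{h(T)}$. Thus $a_0,a_1\in C^1[0,1]$, $a_1>0$, and $a_1'$ has the sign of $\beta$.

\subsection{Conditioning on a terminal law}

Prescribing the law of $\sX_T$ amounts to prescribing the law $\nu$ of $Z=Y_1$, which we call the prior. Throughout, $\nu$ is an arbitrary probability measure on $\R$. Under the law $\PP_{s,y}$ of the conditioned process given $Y_s=y$, the pinning point has distribution
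\begin{equation}\label{eq:posterior}
\nu_{s,y}(\rmd z)\propto\exp\Big\{\frac{zy-z^2s/2}{1-s}\Big\}\nu(\rmd z),
\end{equation}
and, given $Z$, the process $Y$ is a BB from $(s,y)$ to $(1,Z)$. For $(s,y)$ in $\cS:=(0,1)\times\R$, the measure \eqref{eq:posterior} is well defined and has moments of all orders. The process $Y$ is a diffusion with unit volatility and drift
\[
\mu(s,y)=\frac{\E_{s,y}[Z]-y}{1-s};
\]
see \cite{EV} or \cite{AD}. The drift of $G(s,Y_s)$ is therefore
\[
H(s,y):=a_0'(s)+a_1'(s)y+a_1(s)\mu(s,y).
\]

\section{The equivalent optimal stopping problems}\label{sec:osp}

\subsection{The problem and the main result}

Consider the OSP
\begin{equation}\label{eq:W}
W(s,y)=\sup_{\sigma\le1-s}\E_{s,y}[G(s+\sigma,Y_{s+\sigma})],
\end{equation}
where $\sigma$ ranges over the stopping times of $(Y_{s+r})_{r\le 1-s}$. Write $\cD=\{W=G\}\cap\cS$ for the stopping set and $\cC=\cS\setminus\cD$ for the continuation set. The value $V$ of stopping the conditioned process $\sX$ satisfies $V(\st,G(s,y))=W(s,y)$. This change of variables is $C^1$, and affine in space, so the regularity statements below carry over to $V$.

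Denote the one-sided time derivatives by $\partial_s^\pm$, and set
\[
j:=\partial_s^+W-\partial_s^-W.
\]
A \emph{kink} is a point $p\in\cS$ with $j(p)>0$. It is a \emph{point kink} if $j(q)\to0$ as $q\to p$ with $q\ne p$. A \emph{wall} is a set $\{s_0\}\times I$, where $I$ is a connected component of $\{y:H(s_0,y)<0\}$, such that $j=-H$ on it and each of its points has a neighborhood in which $\cD$ coincides with $\{s\le s_0\}$.

\begin{theorem}[Regularity of the value function]\label{thm:main}\ \\
Let $\nu$ be any probability measure on $\R$.
\begin{enumerate}
\item $W$ is locally Lipschitz on $\cS$. The derivative $\partial_yW$ exists, is locally Lipschitz in $y$ and locally $1/2$-H\"older in $s$, and equals $\partial_yG$ where $W=G$. The same holds on $[0,1)\times\R$ if $\int e^{zy}\nu(\rmd z)<\infty$ for all $y$.
\item $\partial_s^\pm W$ exist on $\cS$, and $\partial_s^-W=\partial_sG$ on $\cD$. The function $j$ is upper semicontinuous, vanishes on $\cC$, and satisfies $0\le j\le-H$ on $\cD$. At each point where $j=0$, $W$ is differentiable and both $\partial_s^\pm W$ are continuous.
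\item Every kink is a point kink or lies on a wall. For each $\eps>0$ and each compact $K\subset\cS$, the set $\{j\ge\eps\}\cap K$ is covered by finitely many points and finitely many walls. In particular, kinks occur at no more than countably many times.
\item If $\alpha\equiv\beta\equiv0$, there are no walls. Hence each set $\{j\ge\eps\}\cap K$ is finite, and the set of kinks is at most countable.
\end{enumerate}
\end{theorem}

The integrability condition in (\textit{i}) says only that \eqref{eq:posterior} makes sense at $s=0$ for every $y$. The theorem does not exclude the accumulation of kinks whose jumps tend to zero.

\subsection{The equivalent problem for a BM}

We use Shepp's coordinates
\[
t=\frac{s}{1-s},\qquad x=\frac{y}{1-s},
\]
and keep the names $\cD$ and $\cC$ for the images of these sets. Let $\LL:=\partial_t+\frac12\partial_{xx}$ and
\[
F(t,x):=\int_\R e^{zx-z^2t/2}\nu(\rmd z),\qquad g(t,x):=G(s,y)=c_1(t)+c_2(t)x,
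\]
so that $c_1(t)=a_0(s)$ and $c_2(t)=a_1(s)/(1+t)$. Put also
\[
c_3(t):=tc_2(t),\qquad \psi_1:=F,\qquad\psi_2:=xF-t\,\partial_xF,\qquad\psi_3:=\partial_xF.
\]
The objects that we analyze are
\[
U(t,x):=F(t,x)W(s,y),\qquad u:=U-Fg\ge0,\qquad f:=\LL(Fg).
\]
Finally, let $\PP^z$ be the law under which the canonical process $(\omega_r)_{r\ge0}$ is a BM with drift $z$ started at zero.

\begin{proposition}[Equivalence of the OSPs]\label{pr:equiv}\ \\
We have $U=\sup_\tau J_\tau$, where $\tau$ ranges over the $[0,\infty]$-valued stopping times of $\omega$,
\[
J_\tau(t,x):=\int_\R e^{zx-z^2t/2}\,\E^z[g(t+\tau,x+\omega_\tau)]\,\nu(\rmd z),
\]
and the payoff on $\{\tau=\infty\}$ is read as $G(1,z)$. Moreover,
\begin{equation}\label{eq:structure}
\LL\psi_i=0,\qquad Fg=\sum_{i=1}^3c_i\psi_i,\qquad f=\sum_{i=1}^3c_i'\psi_i=(1-s)^2FH.
\end{equation}
\end{proposition}

\begin{proof}
Under $\PP^z$, the process $(x+\omega_r)/(1+t+r)$, indexed by $(t+r)/(1+t+r)$, is a BB from $(s,y)$ to $(1,z)$. The map between the two paths does not involve $z$, so it identifies their stopping times. Averaging over \eqref{eq:posterior} gives the first claim. The identities \eqref{eq:structure} follow by differentiation, using $\partial_xF/F=\E_{s,y}[Z]$ and $\rmd s/\rmd t=(1-s)^2$.
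\end{proof}

\section{Analysis of the transformed problem}\label{sec:analysis}

Call a function \emph{tame} if, on each strip $[t_1,t_2]\times\R$ with $t_1>0$, its modulus is at most $Ce^{Cx^2}$ for some $C$. Maximizing the integrand in $z$ shows that $\int(1+|z|)^ke^{zx-z^2t/2}\nu(\rmd z)$ is tame for every $k$. Hence so are $f$, the $\psi_i$, and all derivatives of the $\psi_i$. Constants denoted by $C$ may change from line to line.

\subsection{Lipschitz continuity and smooth fit in space}

The stopping times in Proposition~\ref{pr:equiv} do not depend on $(t,x)$. We can therefore estimate each $J_\tau$ directly, without coupling different posteriors.

\begin{proposition}[Lipschitz continuity and semiconvexity]\label{pr:lip}\ \\
$U$ is locally Lipschitz, $U$ and its first derivatives are tame, and the distribution $\partial_{xx}U$ is bounded below by a tame function. The derivatives $\partial_t^-u\le\partial_t^+u$ exist everywhere, and are lower and upper semicontinuous, respectively. On each compact rectangle there is a modulus of continuity $\varpi$ such that the quotients $[t_1,t_2]:=(u(t_2,x)-u(t_1,x))/(t_2-t_1)$ satisfy, for $t_1<t_2<t_3$,
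\begin{gather}
[t_1,t_2]\le[t_2,t_3]+\varpi(t_3-t_1),\label{eq:semi}\\
\partial_t^+u(t_1,x)-\varpi(t_2-t_1)\le[t_1,t_2]\le\partial_t^-u(t_2,x)+\varpi(t_2-t_1).\label{eq:slope}
\end{gather}
\end{proposition}

\begin{proof}
For each finite $\bar t$, the functions $c_1(t+r)$, $c_1'(t+r)$, $(1+r)c_2(t+r)$ and $(1+r)c_2'(t+r)$ extend continuously to $(t,r)\in[0,\bar t]\times[0,\infty]$. Also, $\E^z[\sup_r|\omega_r|/(1+r)]\le|z|+C$. It follows that $\E^z[g(t+\tau,x+\omega_\tau)]$ is affine in $x$ and $C^1$ in $t$. This function and its first derivatives are bounded by $C(1+|x|+|z|)$, and its $t$-derivative has a modulus of continuity in $t$ of the form $(1+|x|+|z|)\varpi_0$. Neither $C$ nor $\varpi_0$ depends on $\tau$.

Consequently $J_\tau$, $\partial_tJ_\tau$, $\partial_xJ_\tau$ and $\partial_{xx}J_\tau$ are bounded by
\begin{equation}\label{eq:Jbound}
C\int_\R(1+|x|+|z|)^3e^{zx-z^2t/2}\nu(\rmd z),
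\end{equation}
and the functions $\partial_tJ_\tau$ are locally equicontinuous in $t$. Lipschitz bounds and lower bounds on second derivatives pass to suprema, which proves the first assertion. The functions $J_\tau-Fg$ satisfy \eqref{eq:semi} with a common $\varpi$. They lie below $u$ and approach it at $(t_2,x)$, so $u$ satisfies \eqref{eq:semi} too.

Since $[t_1,t_3]$ is a convex combination of $[t_1,t_2]$ and $[t_2,t_3]$, we get
\[
[t_1,t_2]-\varpi(t_3-t_1)\le[t_1,t_3]\le[t_2,t_3]+\varpi(t_3-t_1).
\]
This gives the existence of $\partial_t^\pm u$ and \eqref{eq:slope}. Their order follows from \eqref{eq:semi}. Their semicontinuity follows from \eqref{eq:slope} and the continuity of $u$.
\end{proof}

\begin{proposition}[The obstacle problem]\label{pr:obstacle}\ \\
$\partial_{xx}U$ is a tame function, and $\partial_xU$ is locally Lipschitz in $x$ and locally $1/2$-H\"older in $t$. On $\cD$ we have $\partial_xu=0$ and $f\le0$. The function $U$ is smooth on $\cC$, and
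\begin{equation}\label{eq:pde}
\LL U=f\Ind_\cD\quad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
The function $W$ is continuous on $\cS$ and lower semicontinuous at $s=1$, and the running supremum of $|G(s,Y_s)|$ is integrable. By \citet[Theorem 2.4 and Corollary 2.9]{PS}, $W(s,Y_s)$ is then a supermartingale, and a martingale until it enters the stopping set. Up to time $r$, the mixture $\int\PP^z\nu_{s,y}(\rmd z)$ has density $F(t+r,x+\omega_r)/F(t,x)$ with respect to $\PP^0$. So $U(t+r,x+B_r)$ has the same two properties. Thus $\LL U\le0$ in distributions, and $U$ is smooth with $\LL U=0$ on $\cC$. By It\^o's formula for $Fg$, we also have
\begin{equation}\label{eq:dpp}
u(t,x)\ge\E\Big[u(t+\tau,x+B_\tau)+\int_0^\tau f(t+r,x+B_r)\,\rmd r\Big]
\end{equation}
whenever $\tau$ is at most the exit time from a bounded rectangle. Equality holds if $\tau$ is also at most the entry time of $\cD$. Small rectangles in \eqref{eq:dpp} give $f\le0$ on $\cD$.

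The inequality $\partial_{xx}U\le-2\partial_tU$ and Proposition~\ref{pr:lip} show that $\partial_{xx}U$ is a tame function. By continuity of $U$, the resulting bound holds on every time slice. Comparing $\partial_xU$ with a difference quotient of step $d$ gives, locally,
\[
|\partial_xU(t,x)-\partial_xU(t',x)|\le C(d+|t-t'|/d),
\]
and we take $d=|t-t'|^{1/2}$. Points of $\cD$ minimize $u$, so $\partial_xu=0$ there. Hence $\partial_tu=\partial_{xx}u=0$ a.e.\ on $\cD$, which proves \eqref{eq:pde}.
\end{proof}

As $\partial_xu$ is continuous, the chain rule shows that $\partial_s^\pm W$ exist, and that
\begin{equation}\label{eq:chain}
\partial_s^\pm(W-G)=(1+t)^2\,\partial_t^\pm u/F+\text{(a continuous function vanishing on $\cD$)},
\end{equation}
with the same continuous function for both signs. We write $m(p):=\partial_t^+u(p)$ for $p\in\cD$.

\subsection{Blow-ups at a kink}

For $\lambda\ge0$, let $\cB_\lambda$ be the class of continuous functions $v:\R^2\to[0,\infty)$ that are convex in $t$, have $\partial_tv,\partial_{xx}v\in L^\infty(\R^2)$, and satisfy $\LL v=\lambda$ on $\{v>0\}$. The facts that we need about this class are collected in Lemma~\ref{lm:global}.

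Take $p_n=(t_n,x_n)\in\cD$ with $p_n\to p\in\cD$, and take $r_n\to0$. The functions
\[
r_n^{-2}u(t_n+r_n^2t,\,x_n+r_nx)
\]
vanish at the origin together with their $x$-derivatives. Their derivatives $\partial_t$ and $\partial_{xx}$ are uniformly bounded on sets that exhaust $\R^2$. A subsequence therefore converges locally uniformly, and we call its limit $v$ a \emph{blow-up with centers $p_n$}. By \eqref{eq:semi}, \eqref{eq:pde} and semicontinuity,
\begin{equation}\label{eq:blow}
v\in\cB_\lambda\ \text{ with }\lambda=-f(p),\qquad\partial_t^-u(p)\le\partial_tv\le m(p)\ \text{ a.e.}
\end{equation}

\begin{proposition}[One-sided smooth fit in time]\label{pr:onesided}\ \\
For every $p\in\cD$, we have $\partial_t^-u(p)=0$ and $0\le m(p)\le-f(p)$.
\end{proposition}

\begin{proof}
Since $p$ minimizes $u$, $\partial_t^-u(p)\le0\le m(p)$. A blow-up with constant center $p$ satisfies $v(t,0)=t\,\partial_t^-u(p)$ for $t<0$ and $v(t,0)=t\,m(p)$ for $t>0$. Apply \eqref{eq:blow} and parts (\textit{i}) and (\textit{ii}) of Lemma~\ref{lm:global}.
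\end{proof}

In particular, $j=(1+t)^2m/F$ on $\cD$, and the kinks are the points of $\cD$ at which $m>0$.

\begin{proposition}[Neighboring kinks]\label{pr:near}\ \\
Let $p_n=(t_n,x_n)$ be kinks converging to a kink $p=(t_0,x_0)$, with $m(p_n)\ge\eps>0$.
\begin{enumerate}
\item For each $R>0$ there is $n_0$ such that $(t_n+r^2,x_n+r\xi)\in\cC$ whenever $n\ge n_0$, $0<r\le1/n_0$ and $|\xi|\le R$.
\item If $p_n\ne p$ for all $n$, then $t_n-t_0=o(|x_n-x_0|^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:blow} and Proposition~\ref{pr:onesided}, all the blow-ups below satisfy $0\le\partial_tv\le\lambda$.

If (\textit{i}) fails, some blow-up, with centers in a subsequence of $(p_n)$, vanishes at a point $(1,\xi)$. By \eqref{eq:slope}, it also satisfies $v(t,0)\ge\eps t$ for $t>0$. This contradicts Lemma~\ref{lm:global}(\textit{iii}).

For (\textit{ii}), blow up with center $p$ and $r_n^2=|t_n-t_0|+|x_n-x_0|^2$, along any subsequence for which the rescaled points $p_n$ converge to some $(t_*,x_*)$. By \eqref{eq:slope}, both the origin and $(t_*,x_*)$ are zeros of $v$ at which $\partial_t^+v>0$. Lemma~\ref{lm:global}(\textit{iii}), applied at each of them, gives $t_*\le0$ and $t_*\ge0$. So $(t_n-t_0)/r_n^2\to0$.
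\end{proof}

\subsection{The frequency at a kink}

Fix a kink $p=(t_0,x_0)$, and put $\lambda=-f(p)>0$. For $q=(t_q,x_q)$ near $p$, define
\[
P_q(t,x):=\sum_{i=1}^3(c_i(t)-c_i(t_q))\psi_i(t,x),\qquad
w_q:=U-\sum_{i=1}^3c_i(t_q)\psi_i=u+P_q.
\]
Then $\LL w_q=f\Ind_\cD$, and $w_q=P_q$ on $\cD$. As $q$ and $(t,x)$ tend to $p$, \eqref{eq:structure} gives
\[
P_q=(t-t_q)(-\lambda+o(1)),\qquad\partial_tP_q=-\lambda+o(1),\qquad\partial_xP_q=O(|t-t_q|).
\]
We may thus fix $\delta\in(0,t_0/2)$ so that, for $|q-p|<\delta$, $0<t-t_q<\delta$ and $|x-x_q|<\delta$,
\begin{equation}\label{eq:ratios}
0<\frac{2(t-t_q)f}{P_q}\le3,\qquad
\kappa:=\frac{2(t-t_q)\partial_tP_q+(x-x_q)\partial_xP_q}{P_q}\le3.
\end{equation}
Indeed, both ratios tend to $2$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the standard normal law in the variable $\xi$. The operator $\cA:=-\partial_{\xi\xi}+\xi\partial_\xi$ has the normalized Hermite polynomials $e_k$, $k\ge0$, as an orthonormal eigenbasis, with $\cA e_k=ke_k$. Set
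\[
\Phi_q(\theta,\xi):=w_q(t_q+r^2,\,x_q+r\xi),\qquad r=e^{-\theta}.
\]
We drop $q$ when no confusion can arise, and write a prime for $\partial_\theta$. Then
\begin{equation}\label{eq:flow}
\Phi'=-\cA\Phi+E+E_0,
\end{equation}
where $E$ and $E_0$ are the restrictions of $-2r^2f\Ind_\cD$ to $\{r|\xi|<\delta\}$ and $\{r|\xi|\ge\delta\}$. By \eqref{eq:ratios},
\begin{equation}\label{eq:E}
|E|\le3|\Phi|,\qquad E\Phi\le0,\qquad\Phi'=-\kappa\Phi\ \text{ a.e.\ on }\{E\ne0\}.
\end{equation}
By tameness, for large $\theta$ and uniformly in $|q-p|<\delta$,
\begin{equation}\label{eq:tail}
\|\Phi\|+\|\Phi'\|+\|\cA\Phi\|\le C,\qquad\|E_0\|\le C\exp(-2c_0e^{2\theta}),\qquad c_0:=\delta^2/16.
\end{equation}
Expansion in the basis $(e_k)$ then shows that $\|\Phi\|^2$ and $\langle\cA\Phi,\Phi\rangle=\|\partial_\xi\Phi\|^2$ are locally absolutely continuous in $\theta$, with derivatives $2\langle\Phi,\Phi'\rangle$ and $2\langle\cA\Phi,\Phi'\rangle$. Both are continuous in $q$, by dominated convergence. Where $\|\Phi\|>0$, define
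\[
N:=\frac{\langle\cA\Phi,\Phi\rangle}{\|\Phi\|^2},\qquad
\Delta:=\frac{\|(\cA-N)\Phi\|}{\|\Phi\|},\qquad
\eta:=\frac{\|E+E_0\|}{\|\Phi\|},\qquad
\ell:=\ln\|\Phi\|^2+c_0e^{2\theta},
\]
and put $\ell=-\infty$ elsewhere. The quantity $N$ is the frequency. Note that $\Delta\ge\mathrm{dist}(N,\mathbb Z)$. We say that $p$ has \emph{finite order} if $\ell_p$ is unbounded above as $\theta\to\infty$, and \emph{infinite order} otherwise.

\begin{proposition}[Differential inequalities]\label{pr:ode}\ \\
Uniformly in $|q-p|<\delta$, for almost every large $\theta$ with $\|\Phi\|>0$,
\begin{gather}
|(\ln\|\Phi\|)'+N|\le\eta,\label{eq:d1}\\
N'\le-\Delta^2+\eta^2,\label{eq:d2}\\
N'\le C\exp(-c_0e^{2\theta})\quad\text{if }N\ge3\text{ and }\ell\ge0.\label{eq:d3}
\end{gather}
\end{proposition}

\begin{proof}
Taking the inner product of \eqref{eq:flow} with $\Phi$ gives \eqref{eq:d1}. Let $Q=(\cA-N)\Phi$, the component of $\cA\Phi$ orthogonal to $\Phi$. Then
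\[
\|\Phi\|^2N'=2\langle Q,\Phi'\rangle=-2\|Q\|^2+2\langle Q,E+E_0\rangle,
\]
which implies \eqref{eq:d2}. The same identity can be written as
\[
\|\Phi\|^2N'=-2\|E-Q\|^2+2\langle E,E-Q\rangle+2\langle Q,E_0\rangle.
\]
On $\{E\ne0\}$ we have $E_0=0$, and so $E-Q=\Phi'+N\Phi=(N-\kappa)\Phi$. If $N\ge3$, then \eqref{eq:ratios} and \eqref{eq:E} give $\langle E,E-Q\rangle\le0$. Hence $N'\le2\|\cA\Phi\|\|E_0\|/\|\Phi\|^2$, and \eqref{eq:d3} follows from \eqref{eq:tail}.
\end{proof}

\begin{proposition}[Uniform bound for the frequency]\label{pr:bound}\ \\
If $p$ has finite order, there are $\theta_1$ and $\bar N$ such that $\ell_q>0$ and $N_q\le\bar N$ on $[\theta_1,\infty)$, for all $q$ in a neighborhood of $p$.
\end{proposition}

\begin{proof}
Choose $\theta_*$ so large that the preceding estimates hold on $[\theta_*,\infty)$, that $c_0e^{2\theta_*}\ge50$, and that the integral of the bound in \eqref{eq:d3} over $[\theta_*,\infty)$ is at most $1$. By \eqref{eq:E} and \eqref{eq:tail}, we may also assume that $\eta\le4$ whenever $\theta\ge\theta_*$ and $\ell\ge0$.

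The function $\max(\ell_p,1)$ is locally absolutely continuous and unbounded. So there is $\theta_1\ge\theta_*$ at which $\ell_p>1$, $\ell_p'>0$ and \eqref{eq:d1} holds. At this point $N_p\le c_0e^{2\theta_1}+4$. By continuity, all $q$ near $p$ satisfy
\[
\ell_q(\theta_1)>1,\qquad N_q(\theta_1)<c_0e^{2\theta_1}+5.
\]
As long as $\ell_q$ remains non-negative, \eqref{eq:d3} gives $N_q\le\bar N:=c_0e^{2\theta_1}+6$. Then \eqref{eq:d1} gives
\[
\ell_q'(\theta)\ge2c_0(e^{2\theta}-e^{2\theta_1})-20\ge200(\theta-\theta_1)-20.
\]
Integrating, $\ell_q(\theta)\ge\ell_q(\theta_1)-1>0$. Hence $\ell_q$ never reaches zero.
\end{proof}

\subsection{Classification of the kinks}

The next proposition is the core of the argument. At a kink of finite order, $\Phi$ is asymptotically a Hermite polynomial of degree at least two. Seen from a nearby point, that polynomial has a linear component, and a linear component cannot be present at a second kink.

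\begin{proposition}[Kinks of finite order]\label{pr:finite}\ \\
A kink of finite order is a point kink.
\end{proposition}

\begin{proof}
Let $p_n=(t_n,x_n)\to p$ be kinks with $m(p_n)\ge\eps>0$. We use the subscript $n$ for quantities based at $p_n$. Steps 1 and 2 allow $p_n=p$, so they also apply to $p$ itself.

\emph{Step 1: $\eta_n(\theta)\to0$ as $\min(n,\theta)\to\infty$.}
Gaussian integration by parts gives $\|\xi\Phi\|^2=\|\Phi\|^2+2\langle\xi\Phi,\partial_\xi\Phi\rangle$, and hence $\|\xi\Phi\|^2\le(2+4N)\|\Phi\|^2$. Fix $R>0$. For large $n$ and $\theta$, the function $E$ vanishes on $|\xi|\le R$, by Proposition~\ref{pr:near}(\textit{i}). Proposition~\ref{pr:bound}, \eqref{eq:E} and \eqref{eq:tail} then give
\[
\eta_n\le3R^{-1}\sqrt{2+4\bar N}+C\exp(-c_0e^{2\theta}).
\]
Since $R$ is arbitrary, the claim follows.

\emph{Step 2: the components of degree $0$ and $1$ are negligible.}
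Restrict to $n$ and $\theta$ so large that $\eta_n\le1/4$. Since $u(p_n)=\partial_xu(p_n)=0$, tameness gives $\|\Phi_n(\theta)\|=O(e^{-2\theta})$. By \eqref{eq:d2}, $N_n'\le0$ a.e.\ on $\{3/2\le N_n\le7/4\}$. So if $N_n\le3/2$ at some time, this persists. Then \eqref{eq:d1} gives $(\ln\|\Phi_n\|)'\ge-7/4$ from that time on, which contradicts the decay just noted. Therefore
\[
N_n>3/2,\qquad(\ln\|\Phi_n\|)'\le-5/4.
\]
For $i=0,1$, the function $e^{i\theta}\langle\Phi_n,e_i\rangle$ tends to zero and has derivative $e^{i\theta}\langle E+E_0,e_i\rangle$. Integrating from $\theta$ to infinity,
\begin{equation}\label{eq:low}
\frac{|\langle\Phi_n(\theta),e_i\rangle|}{\|\Phi_n(\theta)\|}
\le\int_\theta^\infty e^{(i-5/4)(\vartheta-\theta)}\eta_n(\vartheta)\,\rmd\vartheta
\le4\sup_{\vartheta\ge\theta}\eta_n(\vartheta).
\end{equation}

\emph{Step 3: the profile at $p$.}
In this step all quantities are based at $p$. We know that $N$ is bounded and that $N'\le-\mathrm{dist}(N,\mathbb Z)^2+o(1)$. Each non-integer level can eventually be crossed only downwards, so $N$ converges. The same inequality forces the limit to be an integer $k$, and $k\ge2$ by Step 2.

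By \eqref{eq:d2}, $\int_{\theta-1}^\theta\Delta^2\to0$. We can therefore pick $\vartheta\in[\theta-1,\theta]$ with $\Delta(\vartheta)\to0$ as $\theta\to\infty$. Then $\|(\cA-k)\Phi(\vartheta)\|=o(\|\Phi(\vartheta)\|)$, that is, $\Phi(\vartheta)=\pm\|\Phi(\vartheta)\|(e_k+o(1))$ in norm. By \eqref{eq:d1}, $\|\Phi\|$ changes by a bounded factor on $[\theta-1,\theta]$. Duhamel's formula and Step 1 give $\Phi(\theta)=e^{-(\theta-\vartheta)\cA}\Phi(\vartheta)+o(\|\Phi(\vartheta)\|)$. Thus
\begin{equation}\label{eq:profile}
\min_\pm\big\|\Phi_p(\theta)/\|\Phi_p(\theta)\|\pm e_k\big\|\to0\qquad\text{as }\theta\to\infty.
\end{equation}

\emph{Step 4: comparison on a common time slice.}
Suppose that $p$ is not a point kink, so that we may take $p_n\ne p$. Put $r_n=|x_n-x_0|$, and define $\rho_n>0$ by $t_n+\rho_n^2=t_0+r_n^2$. By Proposition~\ref{pr:near}(\textit{ii}), this is possible for large $n$, and $\rho_n/r_n\to1$. Passing to a subsequence, $x_n-x_0=\varsigma r_n$ with a fixed $\varsigma\in\{-1,1\}$. Write $\Psi_n=\Phi_n(-\ln\rho_n)$ and $\Xi_n=\Phi_p(-\ln r_n)$. Since $w_{p_n}-w_p=\sum_i(c_i(t_0)-c_i(t_n))\psi_i$, we have, locally uniformly in $\xi$,
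\begin{equation}\label{eq:compare}
\Psi_n(\xi)=\Xi_n(\varsigma+\xi\rho_n/r_n)+(t_n-t_0)(\lambda+o(1)).
\end{equation}
The unit vectors with frequency at most $\bar N$ form a compact set. So, along a subsequence, $\Psi_n/\|\Psi_n\|$ converges to a unit vector $\Psi$. By \eqref{eq:low} and Step 1, $\Psi$ is orthogonal to $1$ and to $\xi$.

Divide \eqref{eq:compare} by $\max(\|\Psi_n\|,\|\Xi_n\|,|t_n-t_0|)$. Using \eqref{eq:profile}, pass to the limit in $L^2_{\mathrm{loc}}(\R)$ along a further subsequence. This gives
\[
b_1\Psi(\xi)=b_2e_k(\xi+\varsigma)+b_3,\qquad(b_1,b_2,b_3)\ne0.
\]
Now $\langle e_k(\cdot+\varsigma),\xi\rangle=k\varsigma^{k-1}/\sqrt{k!}\ne0$. The inner product with $\xi$ therefore gives $b_2=0$. The inner product with $1$ then gives $b_3=0$, and so $b_1=0$. This is a contradiction.
\end{proof}

\begin{proposition}[Kinks of infinite order]\label{pr:infinite}\ \\
A kink $p=(t_0,x_0)$ of infinite order has a neighborhood in which
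\begin{equation}\label{eq:wall}
\cD=\{t\le t_0\}\qquad\text{and}\qquad m=-f>0\ \text{ on }\{t=t_0\}.
\end{equation}
If $\alpha\equiv\beta\equiv0$, there are no kinks of infinite order.
\end{proposition}

\begin{proof}
We have $\|\Phi_p\|^2\le Ce^{-c_0/r^2}$. Take $0<d\le\sqrt{c_0}$ so small that $f\le-\lambda/2$ whenever $|t-t_0|\le d$ and $|x-x_0|\le d$. Bounding the Gaussian weight from below, we obtain
\[
\int_{x_0-d}^{x_0+d}w_p(t_0+r^2,x)^2\,\rmd x\le Ce^{-c_0/(2r^2)}.
\]
Since $w_p$ is locally Lipschitz, the cube of $\sup_{|x-x_0|\le d}|w_p(t_0+r^2,x)|$ is at most a constant times this integral. In particular, this supremum is $o(r^2)$. Hence, as $t\downarrow t_0$,
\[
u(t,x)=w_p(t,x)-P_p(t,x)=(t-t_0)(-f(t_0,x)+o(1)),
\]
uniformly in $|x-x_0|\le d$. This proves \eqref{eq:wall} for $t\ge t_0$. Now let $t<t_0$ and $|x-x_0|\le d/2$. On $[t,t_0]\times[x-d/2,x+d/2]$ we have $u\le C(t_0-t)$, and $u=0$ at time $t_0$. Lemma~\ref{lm:stop} gives $u(t,x)=0$ as soon as $t_0-t$ is small.

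Suppose next that $\alpha\equiv\beta\equiv0$. Then $c_1$ and $a_1$ are constant, $c_2=a_1/(1+t)$ and $c_3=a_1-c_2$. Therefore, for all $(t,x)$,
\begin{equation}\label{eq:BBP}
P_p=(t-t_0)\frac{1+t}{1+t_0}\,f.
\end{equation}
It follows that $|\LL w_p|\le|w_p|/(t-t_0)$ on $\{t>t_0\}$, and that $\eta_p\le2$. If $\|\Phi_p\|>0$ at some large $\theta$, then $N_p$ grows at most linearly from then on, by \eqref{eq:d2}. So \eqref{eq:d1} gives $\ln\|\Phi_p\|\ge-C\theta^2$, and $p$ has finite order. A kink of infinite order must thus have $w_p=0$ on a strip $[t_0,t_1]\times\R$ with $t_1>t_0$.

We now use the following special case of the backward uniqueness theorem of \cite{ESS}. Let $w$ be a function on $[t_1,t_2]\times\R$, with locally square-integrable derivatives $\partial_tw$, $\partial_xw$ and $\partial_{xx}w$, such that $|\LL w|\le C|w|$, $|w|\le Ce^{Cx^2}$ and $w(t_1,\cdot)=0$. Then $w\equiv0$.

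Thus $w_p=0$ on $\{t>t_0\}$. There $P_p=-u\le0$, so $H\le0$ by \eqref{eq:BBP} and \eqref{eq:structure}. After that time, $G(s,Y_s)$ is a local supermartingale with integrable running supremum, and it is optimal to stop at once. This means that $u=0$ on $\{t>t_0\}$, which contradicts $m(p)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cS$, part (\textit{i}) follows from Propositions~\ref{pr:lip} and \ref{pr:obstacle}. Under the integrability condition, \eqref{eq:Jbound} and the derivatives of $F$ are locally bounded on $[0,\infty)\times\R$, so the same estimates extend to $t=0$.

Part (\textit{ii}) follows from \eqref{eq:chain} and Propositions~\ref{pr:lip}--\ref{pr:onesided}. Indeed, $\partial_s^-W\le\partial_s^+W$ are lower and upper semicontinuous, respectively, so both are continuous where they agree. Differentiability at such points follows from the continuity of $\partial_yW$.

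By Propositions~\ref{pr:finite} and \ref{pr:infinite}, a kink that is not a point kink satisfies \eqref{eq:wall} in a neighborhood. Fix $t_0$, and let $O$ be the set of $x$ such that \eqref{eq:wall} holds near $(t_0,x)$. It is an open subset of $\{f(t_0,\cdot)<0\}$. Suppose that $x$ is an accumulation point of $O$ with $f(t_0,x)<0$. Then $(t_0,x)$ is a kink, by upper semicontinuity, and it is not a point kink. So $x\in O$. Hence $O$ is a union of components of $\{f(t_0,\cdot)<0\}$, and each of these gives a wall.

The set $\{j\ge\eps\}\cap K$ is compact. Each of its points has a neighborhood in which the set reduces to that point or lies in a single wall. This proves (\textit{iii}). A point of a wall is not a point kink, so it has infinite order, and (\textit{iv}) follows from Proposition~\ref{pr:infinite}.
\end{proof}

\section{The single boundary case}\label{sec:single}

The single boundary conditions of \cite{AD} make $H$ monotone in space. We show that this excludes kinks, provided that $H$ does not lose its dependence on space over a time interval. No regularity of the OSB is used.

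\begin{proposition}[Sufficient condition for continuous differentiability]\label{pr:C1}\ \\
Suppose that $H(s,\cdot)$ is non-increasing for all $s\in(0,1)$, or non-decreasing for all $s\in(0,1)$, and that it is non-constant for a dense set of $s$. Then $W\in C^1(\cS)$.
\end{proposition}

\begin{proof}
We treat the non-increasing case; for the other, reverse the sign of $\chi$ below. The first step follows \cite{AD}. Since $\E_{s,y}|\mu(r,Y_r)|\le\E_{s,y}|Z-Y_r|/(1-r)=O((1-r)^{-1/2})$, It\^o's formula gives
\[
(W-G)(s,y)=\sup_\sigma\E_{s,y}\int_s^{s+\sigma}H(r,Y_r)\,\rmd r.
\]
The drift $\mu$ is locally Lipschitz. So solutions driven by one BM generate its filtration and are ordered like their initial values. Hence $W-G$ is non-increasing in space, and $\chi:=-\partial_x(u/F)\ge0$.

Let $b=\partial_xF/F$, so that $\partial_xb=\Var_{s,y}[Z]\ge0$. On $\cC$ we have $(\LL+b\partial_x)(u/F)=-f/F$, and hence
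\[
(\LL+b\partial_x)\chi=\partial_x(f/F)-\chi\,\partial_xb\le0.
\]
If $\chi$ vanished at a point of $\cC$, the strong minimum principle would make it vanish on an open rectangle. Then $\partial_yH=0$ on an open set. As $H(s,\cdot)$ is analytic, it would be constant for all $s$ in an interval. Therefore $\chi>0$ on $\cC$.

Suppose that there is a kink, and translate it to the origin. By Proposition~\ref{pr:near}(\textit{i}), the region $\Omega=\{0<t\le\rho,\ x^2\le49t\}$ lies in $\cC$ for small $\rho$. On $\Omega$, put $z=x^2/(49t)$ and $\phi=t^{1/4}(1-z)^2$. Then $|\partial_x\phi|\le t^{-1/4}$ and
\[
\LL\phi=t^{-3/4}\Big(\frac{(1-z)^2}4+2z(1-z)+\frac{6z-2}{49}\Big)\ge\frac{t^{-3/4}}{49},
\]
as one sees by separating $z\le1/2$ from $z\ge1/2$. Reducing $\rho$, we get $(\LL+b\partial_x)\phi\ge0$ on $\Omega$. For some $\eps>0$ we have $\chi\ge\eps\phi$ at time $\rho$, and $\phi=0$ on the lateral boundary of $\Omega$. The comparison principle gives $\chi(t,0)\ge\eps t^{1/4}$. But $\chi(t,0)=O(t^{1/2})$ by Proposition~\ref{pr:obstacle}. So there are no kinks, and Theorem~\ref{thm:main} gives $W\in C^1(\cS)$.
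\end{proof}

A prior is $1$-strongly log-concave if its density is the product of a log-concave function and the standard normal density.

\begin{corollary}[Strongly log-concave priors]\ \\
Let $\beta\le0$. If $\nu$ is a Dirac mass, or is $1$-strongly log-concave and not a normal law with unit variance, then $W\in C^1(\cS)$.
\end{corollary}

\begin{proof}
In the second case $\nu_{s,y}$ has a log-concave density with respect to a normal law of variance $1-s$. The variance inequality of \cite{BL} then gives $\Var_{s,y}[Z]\le1-s$, which is trivial in the first case. So
\[
\partial_yH=a_1'+a_1\frac{\Var_{s,y}[Z]-(1-s)}{(1-s)^2}\le0.
\]
If $H(s,\cdot)$ is constant for some $s$, then $\partial_{xx}\ln F(t,\cdot)\equiv1/(1+t)$. By uniqueness of Laplace transforms, $e^{-z^2t/2}\nu(\rmd z)$ is then proportional to a normal law with variance $1/(1+t)$. This makes $\nu$ normal with unit variance, which we have excluded. Proposition~\ref{pr:C1} applies.
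\end{proof}

\section{Examples}\label{sec:examples}

In this section $T=1$, $\zeta\equiv1$ and $\beta\equiv0$, so that $G(s,y)=a_0(s)+y$ with $a_0'=\alpha$.

\subsection{A two-point prior}

Uncertainty about the pinning point is enough, by itself, to produce a kink. Hence local Lipschitz continuity in Theorem~\ref{thm:main} cannot be improved to differentiability, even in the model of \cite{EV} with a compactly supported prior.

\begin{proposition}[Failure of smooth fit in time]\ \\
Let $G(s,y)=y$ and $\nu=(\delta_0+\eps\delta_8)/(1+\eps)$. For all sufficiently small $\eps>0$, $W$ has a kink in $[1/2,1)\times[3,9]$.
\end{proposition}

\begin{proof}
We drop the common factor $1/(1+\eps)$ from $F$, $U$, $u$ and $f$. With $L=\eps e^{8x-32t}$,
\[
F=1+L,\qquad f=\frac{8L-y(1+L)}{1+t}.
\]
Let $W_z$ be the value function of the BB pinned at $z$. By \cite{Shepp}, its optimal rule is to stop at or above $z+\beta_*\sqrt{1-s}$, where $\beta_*=0.8399\ldots$. So $W_z\le\max(y,z+1)$. Proposition~\ref{pr:equiv} gives $U\le W_0+LW_8$, and therefore
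\begin{equation}\label{eq:two}
u\le L(9-y)^+\le8L\qquad\text{for }y\ge1.
\end{equation}
In particular, the line $y=9$ lies in $\cD$.

Choose $\eps$ so that $8\eps e^{128-8t}\le1/(4(2+t))$ for all $t\ge1$. Consider a point with $t\ge1$ and $y=3$, or with $t=1$ and $3\le y\le9$. On $[t,t+1]\times[x-1,x+1]$ we have $y\ge1$ and $L\le\eps e^{128-8t}$. With $\lambda=1/(2(2+t))$, this gives $f\le-\lambda$ on that rectangle, and \eqref{eq:two} gives $u\le\lambda/2$. By Lemma~\ref{lm:stop}, the point lies in $\cD$.

Thus $\Gamma:=W-G$ vanishes on $\{1/2\}\times[3,9]$ and on $[1/2,1)\times\{3,9\}$. On the line $y=6$, however, $L=\eps e^{48+16t}$. So $f>0$, and hence $\Gamma>0$, on that line for all $s$ near $1$. There is therefore a last time $s_0\in[1/2,1)$ at which $\Gamma$ vanishes on all of $[3,9]$. For $s_0<s<1$, $\Gamma(s,\cdot)$ has a positive maximum over $[3,9]$ at an interior point $y_s$. At that point,
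\[
\partial_s\Gamma=-\mu-\mu\,\partial_y\Gamma-\tfrac12\partial_{yy}\Gamma\ge-\mu.
\]
Let $y_0$ be a limit point of $y_s$ as $s\downarrow s_0$. Then $(s_0,y_0)\in\cD$, and upper semicontinuity gives $j(s_0,y_0)=\partial_s^+\Gamma(s_0,y_0)\ge-\mu(s_0,y_0)$.

It remains to check that $\mu(s_0,y_0)<0$. Fix $s'\in(s_0,1)$. Consider the rule that waits until $s'$, stops if $\mu(s',Y_{s'})\le0$, and otherwise waits until time $1$. It shows that
\[
0=\Gamma(s_0,y_0)\ge(s'-s_0)\mu(s_0,y_0)+(1-s')\,\E_{s_0,y_0}[\mu(s',Y_{s'})^+].
\]
The expectation is positive, because $\mu(s',y)>0$ for $y<0$.
\end{proof}

\subsection{An explicit point kink}

The jump can lie strictly between the bounds in Theorem~\ref{thm:main}(\textit{ii}). Let $\nu$ have density $(1+z^2)/2$ with respect to the standard normal law, and let $\alpha(s)=cs$ with $c=2(2/3)^{3/2}$. Then $\mu(s,y)=2y/(2-s+y^2)$, whose minimum over $y$ is $-(2-s)^{-1/2}$. Waiting until the horizon yields $G+\Gamma$, where
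\[
\Gamma(s,y)=(1-s)\big(c(1+s)/2+\mu(s,y)\big).
\]
The function $(1+s)\sqrt{2-s}$ increases on $[0,1]$ and equals $2/c$ at $s=1/2$. So $\Gamma\ge0$ for $s\ge1/2$. There $(G+\Gamma)(s,Y_s)$ is a martingale that dominates the gain, and hence $W=G+\Gamma$. At $(1/2,-\sqrt{3/2})$ we find $\Gamma=0$, $j=\partial_s\Gamma=c/8$ and $-H=c/4$. Since $j\ne-H$, this is a point kink.

\subsection{Accumulating walls}

Let $\nu$ be standard normal. Then $Y$ is a BM, and $W(s,y)=y+\max_{[s,1]}a_0$. Take the $C^\infty$ function
\[
a_0(s)=\exp\Big(-\frac{1}{1/2-s}\Big)\sin^2\Big(\frac{1}{1/2-s}\Big)\ \text{ for }s<\tfrac12,\qquad a_0(s)=0\ \text{ for }s\ge\tfrac12.
\]
Its graph consists of infinitely many humps of strictly decreasing heights. Let $s_n$ be the time at which the $n$-th hump, on its way down, reaches the height of the next one. Near $s_n$ we have $W-G=(a_0(s_n)-a_0(s))^+$, and $a_0'(s_n)<0$. So each $\{s_n\}\times\R$ is a wall, and $s_n\uparrow1/2$. Thus walls do occur, and the countable set of times in Theorem~\ref{thm:main}(\textit{iii}) need not be locally finite.

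\section*{Appendix}

We use the strong maximum principle in the following form \citep[Chapter 2]{Friedman}. If a solution of $\LL\phi=0$ in an open set attains its maximum or minimum at a point, then it is constant along every path in the set that starts at that point and is non-decreasing in time.

\begin{lemma}[Global solutions]\label{lm:global}\ \\
Let $v\in\cB_\lambda$ with $v(0,0)=0$.
\begin{enumerate}
\item If $m>0$, $v(t,0)=mt$ for $t>0$, and $\partial_tv\le m$ a.e., then $m\le\lambda$ and $v=mt+(\lambda-m)x^2$ on $\{t\ge0\}$.
\item There is no $m<0$ such that $v(t,0)=mt$ for $t<0$ and $\partial_tv\ge m$ a.e.
\item If $0\le\partial_tv\le\lambda$ a.e.\ and $\partial_t^+v(0,0)>0$, then $v>0$ on $\{t>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\{v>0\}$, the function $v$ is smooth and $\LL\partial_tv=0$. Since $v\ge0$ and $\partial_{xx}v$ is bounded, Taylor's formula gives
\begin{equation}\label{eq:grad}
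(\partial_xv)^2\le Cv.
\end{equation}

(\textit{i}) For $t>0$, let $I_t$ be the component of $\{v(t,\cdot)>0\}$ that contains $0$. The function $\partial_tv$ attains its maximum at $(t,0)$, so $\partial_tv(t,\cdot)=m$ on $I_t$. The equation then gives $\partial_{xx}v(t,\cdot)=2(\lambda-m)$ on $I_t$. Moreover $\partial_{tx}v(t,0)=0$, so $\partial_xv(t,0)$ is constant in $t$. Letting $t\to0$ in \eqref{eq:grad} shows that this constant is zero. Hence $v=mt+(\lambda-m)x^2$ on $I_t$. If $m>\lambda$, this polynomial has simple zeros, contrary to \eqref{eq:grad}. So $m\le\lambda$ and $I_t=\R$.

(\textit{ii}) The same reasoning, applied to the minimum of $\partial_tv$, gives $v=mt+(\lambda-m)x^2$ on $\{t\le0\}$. In particular $v(0,1)>0$. The minimum propagates forward along the line $x=1$ for as long as $v$ stays positive. On that part of the line, $\partial_tv=m$ and $\partial_{tx}v=0$. So $v(t,1)$ reaches zero in finite time while $\partial_xv(t,1)=2(\lambda-m)>0$. This contradicts \eqref{eq:grad}.

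(\textit{iii}) We have $\partial_{xx}v=2(\lambda-\partial_tv)\ge0$ on $\{v>0\}$, and $\partial_{xx}v=0$ a.e.\ on $\{v=0\}$. So $v$ is convex in $x$. Let $m=\partial_t^+v(0,0)$, and suppose that $v(t_1,x_1)=0$ with $t_1>0$. Convexity in $t$ gives $x_1\ne0$. Monotonicity in $t$ gives $v(0,x_1)=0$, so $v(0,\cdot)$ vanishes between $0$ and $x_1$.

Let $\tilde v\in\cB_\lambda$ be a subsequential limit of $r^{-2}v(r^2t,rx)$ as $r\downarrow0$. By convexity in $t$, $\partial_t^+v$ is upper semicontinuous, so $\tilde v$ satisfies the hypotheses of (\textit{i}). Since $\tilde v(0,\cdot)$ vanishes on a half-line, $m=\lambda$. Convexity in $t$ and $\partial_tv\le\lambda$ now force $v(t,0)=\lambda t$ for $t>0$. By (\textit{i}), $v=\lambda t$ on $\{t\ge0\}$, which contradicts $v(t_1,x_1)=0$.
\end{proof}

The last lemma is a probabilistic form of the usual non-degeneracy estimate for obstacle problems.

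\begin{lemma}[A criterion for stopping]\label{lm:stop}\ \\
Let $\lambda,d>0$ and $0<t<t'$, and suppose that $f\le-\lambda$ on $[t,t']\times[x-d,x+d]$. If $u\le\lambda d^2/2$ on $[t,t']\times\{x\pm d\}$ and $u\le\lambda(t'-t)/2$ on $\{t'\}\times[x-d,x+d]$, then $u(t,x)=0$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $(t+r,x+B_r)$ reaches $\cD$ or one of these three sides. In each case $u(t+\tau,x+B_\tau)\le\lambda(\tau+B_\tau^2)/2$. Equality holds in \eqref{eq:dpp}, and $\E[B_\tau^2]=\E[\tau]$. Hence $u(t,x)\le\lambda\E[\tau]-\lambda\E[\tau]=0$.
\end{proof}

\end{document}
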